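\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\ZZ{\mathbb{Z}}
\def\hh{\mathfrak{h}}
\def\kk{\mathfrak{k}}
\def\LL{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title[The invariant law determines the drift]{The invariant law determines the drift of Langevin equations with compound Poisson noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compound Poisson process, Ornstein-Uhlenbeck process, invariant law, identifiability, dependent jumps, nonlinear drift, aliasing, ergodic estimators.}

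\begin{document}
\begin{abstract}
We show that the invariant law of a multivariate Langevin equation with compound Poisson noise determines the drift up to the unit of time, although the jump law is unknown and its coordinates may be dependent. For linear drifts we find the form of every possible ambiguity and show that each one occurs. If the drift matrix has distinct real eigenvalues, every bounded jump density gives identification among all L\'evy driven Ornstein-Uhlenbeck processes. For a dissipative real analytic drift with a stable node whose eigenvalues are rationally independent, every smooth positive jump density gives identification of the whole vector field, for all but countably many jump intensities. In the linear case we construct ergodic estimators from a strictly convex problem. They converge almost surely at a polynomial rate, and lead to asymptotically normal estimators of the drift at a fixed time step with no bound on its frequencies.
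\end{abstract}
\maketitle

\section{Introduction}
We work on a filtered probability space carrying independent, identically distributed nonzero random vectors $Y_1,Y_2,\dots$ in $\RR^d$ and an independent Poisson process $N_t$ of intensity $\lambda$. Put $Z_t=\sum_{i\le N_t}Y_i$ and consider the Langevin equation
\begin{equation}\label{e.nl}
dX_t=-b(X_t)\,dt+dZ_t .
\end{equation}
Call a matrix \emph{stable} if its eigenvalues have positive real parts. For $b(x)=Ax$ with $A$ stable we obtain the Ornstein-Uhlenbeck process
\begin{equation}\label{e.ou}
dX_t=-AX_t\,dt+dZ_t .
\end{equation}
Hu and Sharma \cite{HuS} study $d=1$, $A=\theta$ and double exponential jumps. They find that the invariant law $\mu$ involves $\theta$ and $\lambda$ only through their ratio. They therefore bring in the law of two consecutive observations, and they single out global uniqueness as the difficult point. Their question makes sense in every dimension and for every jump law. How much of the dynamics does $\mu$ determine, and what does a second observation time add?

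The unit of time can never be read from $\mu$. For $d\ge2$ one expects to lose much more. With Brownian noise and invariant density $p$, one may add to $b$ any field $w$ with $\dv(wp)=0$; this is a basic obstacle to learning dynamics from cross-sectional data \cite{We}. For linear drifts, identification has been obtained from a known graph and noise covariance \cite{De}, or from interventions \cite{Sa}. The closest result is due to Recke and Hansen \cite{RH}. They prove generic identifiability of $A$ up to scale when the noise is non-Gaussian and two of its cumulant tensors are diagonal, as happens for independent coordinates. They also observe that the cumulant equations cannot identify $A$ when the cumulants of the noise are left free. Even a whole trajectory sampled with step $h$ gives at first only $e^{-hA}$. This is the aliasing problem \cite{Ph,HS}, which for L\'evy driven models is usually removed by assuming a bound on the frequencies \cite{SS}.

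We shall show that finiteness of the jump intensity can replace the structural assumptions on the noise. Between jumps the process follows the deterministic flow. Long waiting times leave a singularity in $\mu$ at the equilibrium, and the drift must be a symmetry of this singularity. Such symmetries turn out to be very rare.

For linear drifts, Theorem \ref{t.lin} compares \eqref{e.ou} with every L\'evy driven Ornstein-Uhlenbeck process having the same invariant law. The two drifts can differ in only three ways: by a change of time on each noninteracting block, by a rotational symmetry, and by a nilpotent term that requires an excess of small jumps. A second observation time removes the first and the third. In particular, if $A$ has distinct real eigenvalues, then $\mu$ determines $A/\lambda$ and the jump law for \emph{every} bounded jump density. Theorem \ref{t.nl} treats real analytic drifts, which need not be gradients and may have several attractors. There $\mu$ determines the whole vector field $b/\lambda$. We know of no earlier result of either kind.

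The linear theorem is an analogue, for Urbanik's operator-selfdecomposable laws \cite{Ur,SY}, of the description of the exponents of an operator-stable law by Holmes, Hudson and Mason \cite{HHM}. Our use of recurrence follows the proofs of Borel's density theorem in \cite{Fu,Da}. Singularities of invariant densities at equilibria are familiar for piecewise deterministic processes \cite{BHM}. Our estimators use the logarithmic derivative of the characteristic function, as in the scalar work \cite{Il}; the decay exponent of a scalar selfdecomposable law is estimated in \cite{Tr}.

Section 2 introduces the measure that describes the singularity and determines its symmetries. Sections 3 and 4 contain the identification of linear and of nonlinear drifts. The ergodic estimators and their asymptotic behavior are the subject of Section 5. The examples in Section 6 show that the exceptions in our theorems are real. A uniform estimate for the empirical characteristic function is left to Section 7.

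\section{Preliminaries}
We write $g_*m$ for the image of a measure $m$ under a map $g$. Until the end of Section 3, $Z$ may be any L\'evy process. We use the following result from \cite[Theorem 4.1]{SY}.

\begin{proposition}\label{p.SY}
Let $A$ be stable. Let $Z$ have exponent $\xi(u)=\log\EE e^{iu\cdot Z_1}$ and L\'evy measure $\nu$, with $\int_{|y|>1}\log|y|\,\nu(dy)<\infty$. Then \eqref{e.ou} has a unique invariant law $\mu$. It is infinitely divisible, and its characteristic function and L\'evy measure are given by
\begin{equation}\label{e.M}
\log\hat\mu(u)=\int_0^\infty\xi(e^{-tA^T}u)\,dt,\qquad M=\int_0^\infty(e^{-tA})_*\nu\,dt .
\end{equation}
\end{proposition}

We call such a pair $(A,Z)$ a \emph{model} of $\mu$. By \eqref{e.M}, $A$ and $\mu$ determine the law of $Z$, and $(cA,(Z_{ct})_{t\ge0})$ is again a model of $\mu$ for each $c>0$. If $Z$ is compound Poisson, then $\log\hat\mu(u)=\int(e^{iu\cdot x}-1)M(dx)$.

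For a matrix $C$ and a Radon measure $m$ on $\RR^d\setminus\{0\}$ put
\[
D_Cm(\psi)=\int Cx\cdot\nabla\psi(x)\,m(dx),\qquad \psi\in C_c^\infty(\RR^d\setminus\{0\}).
\]
Integrating the derivative of $t\mapsto\psi(e^{-tA}y)$ gives
\begin{equation}\label{e.DM}
D_AM=\nu .
\end{equation}

\subsection{The flow-out of the jump measure}
Let $\nu$ be finite, of mass $\lambda$, and \emph{controllable}: no proper $A$-invariant subspace carries $\nu$. The \emph{flow-out} of $\nu$ is
\[
\Lambda=\int_{-\infty}^{\infty}(e^{tA})_*\nu\,dt .
\]
It is invariant under $e^{tA}$, and its support $S$ spans $\RR^d$. It is the limit of $M$ under magnification:
\begin{equation}\label{e.Mt}
M_t:=(e^{tA})_*M=\int_{-\infty}^t(e^{sA})_*\nu\,ds\ \uparrow\ \Lambda\qquad(t\to\infty).
\end{equation}
Choose an inner product with $\langle Ax,x\rangle\ge a|x|^2$, $a>0$; another choice of norm only changes constants below. Along a trajectory of $e^{tA}$, $\log|x|$ increases at speed at least $a$. Hence
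\begin{equation}\label{e.growth}
\Lambda\{r\le|x|\le R\}\le\frac\lambda a\log\frac Rr .
\end{equation}
Each trajectory meets the unit sphere once. In the resulting polar coordinates $\Lambda=dt\otimes\sigma$, where $\sigma$ is the projection of $\nu$ to the sphere along trajectories. So $\Lambda$ and $A$ determine $\sigma$, and in particular $\lambda$.

\begin{lemma}\label{l.nil}
If $N$ is nilpotent and $D_N\Lambda(\psi)\ge0$ for all $\psi\ge0$, then $N=0$.
\end{lemma}
\begin{proof}
The derivative of $s\mapsto\int\psi(e^{sN}x)\Lambda(dx)$ is $D_N\Lambda(\psi\circ e^{sN})$. Hence $\Lambda(e^{-sN}E)\ge\Lambda(E)$ for open $E$ and $s\ge0$.

Suppose $N^k\ne0=N^{k+1}$ with $k\ge1$. Choose $x_0\in S$ and a linear form $\ell$ with $\ell(N^kx_0)=1$. The map $e^{-sN}$ preserves $\ell(N^kx)$ and decreases $g(x)=\ell(N^{k-1}x)/\ell(N^kx)$ by $s$. Let $E$ be a ball about $x_0$ on which $\ell(N^kx)>1/2$ and $g$ oscillates by less than $1$. The sets $e^{-jN}E$, $1\le j\le n$, are disjoint and lie in an annulus $\{c\le|x|\le c'n^k\}$. By \eqref{e.growth}, $n\Lambda(E)=O(\log n)$. This contradicts $\Lambda(E)>0$.
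\end{proof}

\subsection{Symmetries of the flow-out}
Consider the decompositions $\RR^d=V_1\oplus\dots\oplus V_m$ with $S\subset\bigcup V_j$. Since $S$ spans, the pairwise intersections of the summands of two such decompositions form a third. So there is a unique finest one. We call its summands the \emph{blocks}, and denote the corresponding projections by $P_j$. If $\nu$ has a density, then it is controllable and there is only one block.

The group $H=\{g\in GL_d(\RR):g_*\Lambda=\Lambda\}$ is closed. Its Lie algebra is $\hh=\{C:D_C\Lambda=0\}$, and $A\in\hh$. Since $H$ permutes the blocks, every $C\in\hh$ preserves each block. Define
\[
\kk=\{K\in\hh:\ \tr(KP_j)=0\ \text{ for } j=1,\dots,m\}.
\]

\begin{proposition}\label{p.sym}
We have $\hh=\RR AP_1\oplus\dots\oplus\RR AP_m\oplus\kk$, and there is an inner product for which all elements of $\kk$ are skew-symmetric. Moreover $A=A_0+K_0$, where $K_0\in\kk$ and $A_0$ commutes with $\hh$.
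\end{proposition}
\begin{proof}
As $\Lambda$ is the sum of its restrictions to the blocks, $\hh$ is the direct sum of the algebras attached to the blocks. So we may assume $m=1$. Then $\hh=\RR A\oplus\kk$, because $\tr A>0$.

By Lemma \ref{l.nil}, $\hh$ contains no nonzero nilpotent matrix. The bracket of a linear Lie algebra with its radical consists of nilpotent matrices \cite[Ch.~I, \S5.3]{Bo}. So the radical is the center $\mathfrak z$, and $\hh=\mathfrak z\oplus\mathfrak s$ with $\mathfrak s=[\hh,\hh]\subset\kk$ semisimple. This gives $A=A_0+K_0$. A noncompact semisimple algebra has a restricted root, that is, elements $C$ and $N\ne0$ with $[C,N]=N$ \cite[Ch.~VI]{Kn}. Such an $N$ is nilpotent. Therefore $\mathfrak s$ is compact, and by Weyl's theorem it generates a compact group. It remains to show that $\{e^{sC}\}$ is bounded when $C\in\mathfrak z$ and $\tr C=0$. Then $\kk$ generates a bounded group, and averaging gives the inner product.

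Since $e^C$ commutes with $A$ and preserves $\Lambda$, it induces a homeomorphism of the unit sphere that preserves the finite measure $\sigma$. By Poincar\'e recurrence, for $\sigma$-almost every $x$ there are $s_n\to\infty$ and real $t_n$ such that
\[
g_nx\to x,\qquad g_n=e^{s_nC-t_nA}.
\]
Let $x'\neq0$ be the component of $x$ in a joint generalized eigenspace of $(C,A)$ in $\mathbb C^d$, with eigenvalues $(\zeta,\alpha)$. By commutativity, $g_n\to I$ on $W=\mathbb C[A,C]x'$. Hence $e^{s_n\zeta-t_n\alpha}\to1$, and $t_n/s_n\to c:=\re\zeta/\re\alpha$. In particular $c$ is the same for all components of $x$. The unipotent part of $g_n|_W$ also tends to $I$. Taking its logarithm we get $s_n(C-\zeta)-t_n(A-\alpha)\to0$ on $W$. Dividing by $s_n$ gives
\[
(C-cA)x'=(\zeta-c\alpha)x',\qquad \zeta-c\alpha\in i\RR .
\]
Thus $x$ lies in the space $E_c$ of real vectors that are sums of eigenvectors of $C-cA$ with imaginary eigenvalues.

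The space $E_c$ is $A$-invariant, and lies in the sum of the joint generalized eigenspaces with $\re\zeta=c\re\alpha$. So the nonzero $E_c$ are finitely many and independent, and their union contains $S$. As there is one block, $E_c=\RR^d$ for some $c$. Then $\tr(C-cA)=0$, so $c=0$, and $\{e^{sC}\}$ is bounded.
\end{proof}

Thus $\kk\ne0$ means exactly that $\Lambda$ is invariant under a nontrivial one-parameter group of rotations, for some inner product.

\section{Identification of a linear drift}
Put $\omega(t)=\|e^{tA}\|\,\|e^{-tA}\|$. We shall use the following condition on the small jumps:
\begin{equation}\label{e.S}
\lim_{t\to\infty}\omega(t)\,\nu\{y:|e^{tA}y|\le1\}=0 .
\end{equation}
It holds if the jumps are bounded away from zero. It also holds, for every $A$, if $\nu$ has a density that is bounded near zero. Indeed, let $a_-$ and $a_+$ be the smallest and largest real parts of the eigenvalues of $A$. The set in \eqref{e.S} has volume $O(e^{-t\tr A})$, while $\omega(t)=e^{(a_+-a_-+o(1))t}$.

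\begin{theorem}\label{t.lin}
Let $(A,Z)$ be a model of $\mu$ whose L\'evy measure $\nu$ is finite and controllable. The process $Z$ may have a Gaussian part. Let $(B,\tilde Z)$ be any other model of $\mu$.
\begin{enumerate}
\item[(i)] The L\'evy measure of $\tilde Z$ is finite, and
\begin{equation}\label{e.B}
B=\sum_{j=1}^mc_jAP_j+K+N,
\end{equation}
where $c_j>0$, $K\in\kk$, and $e^{tA}Ne^{-tA}\to0$ as $t\to\infty$.
\item[(ii)] If \eqref{e.S} holds, then $N=0$.
\item[(iii)] If for some $h>0$ the two models give the same stationary law to $(X_0,X_h)$, then $B-A\in\kk$. Condition \eqref{e.S} is not needed here.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\tilde\nu$ be the L\'evy measure of $\tilde Z$. Both models give the same $M$ in \eqref{e.M}. If $\delta\le|y|\le1/\delta$, the trajectory $e^{-tB}y$, $t\ge0$, spends a time at least $\|B\|^{-1}\log(1/\varepsilon)-c_\delta$ in $\{\varepsilon\le|x|\le1\}$. Use $M\le\Lambda$ and \eqref{e.growth}, and let $\varepsilon\to0$. We find $\tilde\nu\{\delta\le|y|\le1/\delta\}\le\lambda\|B\|/a$ for all $\delta$. So $\tilde\nu$ is finite.

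For any matrix $C$ write $C_t=e^{tA}Ce^{-tA}$. Apply \eqref{e.DM} for the second model to the function $\psi\circ e^{tA}$:
\begin{equation}\label{e.key}
D_{B_t}M_t(\psi)=\int\psi(e^{tA}y)\,\tilde\nu(dy).
\end{equation}
The right side tends to $0$ as $t\to\infty$, by dominated convergence.

We claim that $B_t$ is bounded for $t\ge0$. Otherwise $\|B_t\|\to\infty$ and $B_t/\|B_t\|\to N_*\ne0$ along a sequence $t\to\infty$. The spectrum of $B_t$ is constant, so $N_*$ is nilpotent. By \eqref{e.Mt} and \eqref{e.key}, $D_{N_*}\Lambda=0$. This contradicts Lemma \ref{l.nil}.

Now $B_t=e^{t\,\mathrm{ad}A}B$, where $\mathrm{ad}A=[A,\cdot\,]$. By the Jordan form of $\mathrm{ad}A$, boundedness means that $B=B^0+N$, where $N_t\to0$ and $B^0$ is a sum of eigenvectors of $\mathrm{ad}A$ with imaginary eigenvalues. The function $B^0_t$ is almost periodic, so $B_{t_n}\to B^0$ for some $t_n\to\infty$. Passing to the limit in \eqref{e.key} gives $B^0\in\hh$, and Proposition \ref{p.sym} gives \eqref{e.B}. Being a limit of conjugates of $B$, the matrix $B^0$ is stable. Its trace on $V_j$ is $c_j\tr(AP_j)$, so $c_j>0$.

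(ii) Suppose $N\ne0$. It is nilpotent, since $N_t\to0$, and $\|N_t\|\ge\|N\|/\omega(t)$. Let $\psi\ge0$ be supported in $E=\{r\le|x|\le R\}$. We have $B^0_t\in\hh$, and the right side of \eqref{e.key} is nonnegative. Hence
\[
D_{N_t}\Lambda(\psi)=D_{B_t}\Lambda(\psi)\ge D_{B_t}(\Lambda-M_t)(\psi)\ge-c_\psi\,(\Lambda-M_t)(E).
\]
Choose $k$ with $e^{ak}\ge R$. Only jumps $y$ with $|e^{tA}y|\le R$ contribute to $(\Lambda-M_t)(E)$. Therefore
\[
(\Lambda-M_t)(E)\le a^{-1}\log(R/r)\;\nu\{y:|e^{(t-k)A}y|\le1\}=o(1/\omega(t)),
\]
by \eqref{e.S} and $\omega(t)\le\omega(k)\omega(t-k)$. So any limit point $N_*$ of $N_t/\|N_t\|$ is a nonzero nilpotent matrix with $D_{N_*}\Lambda(\psi)\ge0$ for all $\psi\ge0$. This contradicts Lemma \ref{l.nil}.

(iii) Given $X_0=x$, the law of $X_h$ is a fixed law translated by $e^{-hA}x$. It is also a fixed law translated by $e^{-hB}x$. No probability law is invariant under a nonzero translation, so $(e^{-hA}-e^{-hB})x$ is $\mu$-almost surely constant. The support of $M$ spans $\RR^d$, so $\mu$ is not carried by an affine hyperplane. Hence $e^{-hA}=e^{-hB}$, and $B_{nh}=B$ for all integers $n$. Now \eqref{e.key} gives $B\in\hh$. Comparing the determinants of $e^{-hA}$ and $e^{-hB}$ on each block shows that $B-A\in\kk$.
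\end{proof}

\begin{corollary}\label{c.lin}
Let $(A,Z)$ be a model of $\mu$ with $\nu(dy)=\lambda f(y)dy$, where $f$ is a bounded probability density. If $\kk=0$, then the only models of $\mu$ are $(cA,(Z_{ct}))$, $c>0$, and for every $h>0$ the law of $(X_0,X_h)$ determines the model. The condition $\kk=0$ holds
\begin{enumerate}
\item[(a)] for every $f$, if the eigenvalues of $A$ are real and distinct;
\item[(b)] for an $L^1$-open and dense subset of the bounded densities with a logarithmic moment, whatever $A$ is.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion follows from Theorem \ref{t.lin}, since $m=1$ and \eqref{e.S} holds.

(a) On $\kk$ we have $\mathrm{ad}A=\mathrm{ad}K_0$. The first operator is diagonalizable with real eigenvalues and the second has imaginary eigenvalues. So both vanish on $\kk$. Each $K\in\kk$ thus commutes with $A$, and is diagonalizable over $\RR$. Being skew-symmetric, it is zero. Boundedness of $f$ was not used in this part.

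(b) Let $(C_i)$ be a basis of the traceless matrices. Then $\hh=\RR A$ if and only if $\det(D_{C_i}\Lambda(\psi_j))\ne0$ for some test functions $\psi_j$. Each entry is the $\nu$-integral of a bounded continuous function on $\RR^d\setminus\{0\}$. This proves openness.

Next let $\nu$ be uniform on the points $e_1,\dots,e_d,e_1+\dots+e_d$. Then $S$ is a finite union of trajectories, and each $C\in\hh$ is tangent to them. So these points are eigenvectors of $A^{-1}C$, which must be scalar. Hence one of the above determinants is nonzero. It remains nonzero for a bounded, compactly supported density $f_1$ weakly close to this $\nu$. For the densities $(1-s)f+sf_1$ it is a nonzero polynomial in $s$. This proves density.
\end{proof}

\section{Identification of a nonlinear drift}
We return to \eqref{e.nl}, with jump density $f$. Now $\mu$ need not be infinitely divisible, and we look for the flow-out in $\mu$ itself. Call a density \emph{smooth} if it is bounded together with each of its derivatives. We make three assumptions.
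\begin{enumerate}
\item[(H1)] $b$ is real analytic on $\RR^d$, and $b(x)\cdot x\ge c_0|x|^2$ for $|x|\ge R_0$, where $c_0>0$.
\item[(H2)] $f$ is smooth and positive, and $\EE|Y_1|<\infty$.
\item[(H3)] There is a point $x_*$ with $b(x_*)=0$ such that $A=Db(x_*)$ is stable and its eigenvalues $\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.
\end{enumerate}
The independence in (H3) holds for almost every matrix.

Let $\varphi_t$ be the flow of $\dot x=-b(x)$ and let $\mathcal B$ be the basin of attraction of $x_*$. The eigenvalues are nonresonant and lie in a half plane. By Poincar\'e's theorem \cite[\S24]{Ar} there is an analytic chart $y=\Psi(x)$ near $x_*$ with $\Psi\circ\varphi_t=e^{-tA}\Psi$. This identity extends $\Psi$ to an injective local diffeomorphism of $\mathcal B$ into $\RR^d$. Our last assumption excludes rotational symmetry.
\begin{enumerate}
\item[(H4)] Either the $\alpha_j$ are real, or $\mathcal B=\RR^d$ and the flow-out of $\Psi_*(f\,dx)$ has $\kk=0$.
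\end{enumerate}

\begin{lemma}\label{l.an}
Under (H1) and (H2), equation \eqref{e.nl} has a unique invariant law $\mu_\lambda$ for each $\lambda>0$. The map $\lambda\mapsto\mu_\lambda$ is real analytic in total variation, and $\{\mu_\lambda:\lambda\le1\}$ is tight.
\end{lemma}
\begin{proof}
Put $G_\lambda\pi=\lambda\int_0^\infty e^{-\lambda t}(\varphi_t)_*\pi\,dt$. The chain of positions just after the jumps has transition operator $Q_\lambda\pi=f*G_\lambda\pi$. Its invariant laws $\pi$ correspond to the invariant laws $\mu$ of $X$ through $\mu=G_\lambda\pi$ and $\pi=f*\mu$; see \cite{Co}.

By (H1), $|\varphi_tx|\le R_0+e^{-c_0t}|x|$. So $G_\lambda$ and $Q_\lambda$ are holomorphic in $\re\lambda>0$ as operators on the space of complex measures with norm $\int(1+|x|)\,d|\pi|$. Also
\begin{equation}\label{e.lyap}
\int|y|\,(Q_\lambda\delta_x)(dy)\le\frac{\lambda}{\lambda+c_0}|x|+R_0+\EE|Y_1| .
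\end{equation}
For $|x|\le R$, the density of $Q_\lambda\delta_x$ at $y$ is at least $\min_{|z|\le R+R_0}f(y-z)>0$. By Harris' theorem \cite{HM}, $Q_\lambda$ has a unique invariant law $\pi_\lambda$, of finite norm, and $Q_\lambda^n$ decays geometrically on the subspace of measures of total mass zero. So $I-Q_\lambda$ is invertible on this subspace, also for complex $\lambda$ near a given $\lambda_0>0$. Analyticity follows from
\[
\pi_\lambda=\pi_{\lambda_0}+(I-Q_\lambda)^{-1}(Q_\lambda-Q_{\lambda_0})\pi_{\lambda_0}.
\]
By \eqref{e.lyap}, the first moments of $\pi_\lambda$, and hence of $\mu_\lambda$, are bounded for $\lambda\le1$.
\end{proof}

Invariance implies, in the sense of distributions,
\begin{equation}\label{e.FP}
\lambda\mu_\lambda-\dv(b\mu_\lambda)=\lambda\, f*\mu_\lambda .
\end{equation}
We now isolate the singular part of $\mu_\lambda$ at $x_*$. Let $U$ be a small ball about $y=0$ for an inner product with $\langle Ay,y\rangle\ge a|y|^2$. Let $\bar\mu_\lambda$ and $\bar\pi_\lambda$ be the images under $\Psi$ of the restrictions of $\mu_\lambda$ and $f*\mu_\lambda$ to $\mathcal B$. We identify measures with their densities. Then $\bar\pi_\lambda$ is $C^\infty$ on $\overline U$, and \eqref{e.FP} reads
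\[
\LL\bar\mu_\lambda=\lambda\bar\pi_\lambda\quad\text{on }U,\qquad\text{where }\LL=\kappa-Ay\cdot\nabla,\quad\kappa=\lambda-\tr A .
\]
Let $z_1,\dots,z_d$ be complex linear coordinates that diagonalize $A$, with dual derivations $\partial_j$. Then $Ay\cdot\nabla=\sum\alpha_jz_j\partial_j$ and $\LL z^k=(\kappa-k\cdot\alpha)z^k$. Put $\Gamma=\ZZ\alpha_1+\dots+\ZZ\alpha_d$, and note that $\tr A\in\Gamma$.

Let $\lambda\notin\Gamma$. Choose an integer $n\ge0$ with $an>\kappa$, and write the Taylor expansion $\bar\pi_\lambda=\sum_{|k|<n}\pi_kz^k+r_n$. Define
\begin{equation}\label{e.q}
q_\lambda(y)=\sum_{|k|<n}\frac{\pi_kz^k}{\kappa-k\cdot\alpha}-\int_0^\infty e^{\kappa t}r_n(e^{-tA}y)\,dt .
\end{equation}
Each $y$-derivative of $r_n(e^{-tA}y)$ is $O(e^{-ant})$ on $U$. So $q_\lambda$ is $C^\infty$ on $U$, and $\LL q_\lambda=\bar\pi_\lambda$. Evaluating the integral on monomials shows that $q_\lambda$ does not depend on $n$. The \emph{singular part} is
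\[
s_\lambda=\lambda^{-1}\bar\mu_\lambda-q_\lambda,\qquad\text{so that }\ \LL s_\lambda=0\ \text{ on }U.
\]
By Lemma \ref{l.an} and \eqref{e.q}, its integral against a test function is meromorphic in $\lambda$ near $(0,\infty)$. Put $O=\{y:z_1\cdots z_d\ne0\}$.

\begin{lemma}\label{l.ind}
Under (H1)--(H4), for all but countably many $\lambda>0$, the distributions $z_j\partial_js_\lambda$, $1\le j\le d$, are linearly independent on $U\cap O$.
\end{lemma}
\begin{proof}
Let $\lambda\to0$ along a sequence outside $\Gamma$ for which $\mu_\lambda$ has a weak limit $\mu_0$. Then $f*\mu_\lambda\to f*\mu_0$ pointwise and boundedly, and in total variation by Scheff\'e's lemma. Let $\bar\pi_0$ be the corresponding limit of $\bar\pi_\lambda$. It is finite, nonzero and absolutely continuous. For $\lambda<\tr A$ we may take $n=0$ in \eqref{e.q}. Together with $\mu_\lambda=G_\lambda\pi_\lambda$ this gives
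\[
s_\lambda=\int_{-\infty}^\infty e^{-\lambda t}(e^{-tA})_*\bar\pi_\lambda\,dt\quad\text{on }U\setminus\{0\}.
\]
So $s_\lambda$ converges on $U\setminus\{0\}$, as a distribution, to the flow-out $\Lambda$ of $\bar\pi_0$. For the part $t>0$ this holds because trajectories spend a bounded time in an annulus. For the part $t<0$ it is dominated convergence in \eqref{e.q}.

This flow-out has $\kk=0$. For real $\alpha_j$ this is the proof of Corollary \ref{c.lin}(a). If $\mathcal B=\RR^d$, then $G_\lambda(f*\mu_0)\to\delta_{x_*}$ weakly, so $\mu_0=\delta_{x_*}$. In this case we take $x_*$ as the origin of $\RR^d$, as is understood in (H4). Then $f*\mu_0=f$ and (H4) applies.

Suppose $\sum c_jz_j\partial_j\Lambda=0$ on $U\cap O$. This reads $Cy\cdot\nabla\Lambda=0$, where $C$ commutes with $A$. Taking real and imaginary parts, we may assume $C$ real. By invariance of $\Lambda$ under $e^{tA}$, the equation holds on all of $O$. This set carries $\Lambda$ and is invariant under $e^{sC}$. Hence $(e^{sC})_*\Lambda=e^{-s\tr C}\Lambda$. The left side is the flow-out of $(e^{sC})_*\bar\pi_0$, and a flow-out determines the mass of the measure it comes from. So $\tr C=0$, and $C\in\kk=0$.

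Thus there are $\psi_1,\dots,\psi_d\in C_c^\infty(U\cap O)$ for which the meromorphic function $\lambda\mapsto\det\big((z_j\partial_js_\lambda)(\psi_l)\big)$ is not identically zero. Its zeros are countable.
\end{proof}

\begin{theorem}\label{t.nl}
Assume (H1)--(H4). There is a countable set $\mathcal E$, depending only on $b$ and $f$, such that the following holds for every $\lambda\in(0,\infty)\setminus\mathcal E$. Suppose $\mu_\lambda$ is also invariant for \eqref{e.nl} with some real analytic drift $\tilde b$, some intensity $\tilde\lambda>0$ and some smooth jump density $\tilde f$. Then
\[
\tilde b/\tilde\lambda=b/\lambda\quad\text{on }\RR^d .
\]
If $f$ has an exponential moment, then also $\tilde f=f$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ consist of $\Gamma$ and the exceptional set of Lemma \ref{l.ind}. Write $s=s_\lambda$, and let $w$ be the vector field $\tilde b$ in the coordinates $y$. Put
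\[
\tilde\LL=v-w\cdot\nabla,\qquad v=\tilde\lambda-\dv w .
\]
By \eqref{e.FP} for the second equation, $\tilde\LL\bar\mu_\lambda$ is $C^\infty$ on $U$. Hence so is $r=\tilde\LL s$. Group the Taylor series of $\tilde\LL$ as $\sum_l\tilde\LL_l$, where $l\in\ZZ^d$, $l_j\ge-1$, and
\[
\tilde\LL_l=z^l\Big(v_l-\sum_jw_{l,j}z_j\partial_j\Big).
\]
Here $v_l$ is the coefficient of $z^l$ in $v$, and $w_{l,j}$ is the coefficient of $z^lz_j$ in the $j$th component of $w$. Coefficients of monomials with a negative exponent are zero.

Compose both sides of $r=\tilde\LL s$ with $e^{-tA}$, $t\geq 0$. Since $\LL s=0$, we have $s\circ e^{-tA}=e^{-\kappa t}s$. Thus
\[
r(e^{-tA}y)=e^{-\kappa t}\big[v(e^{-tA}y)-e^{tA}w(e^{-tA}y)\cdot\nabla\big]s .
\]
Insert the Taylor expansions of $r$, $v$ and $w$. Remainders of order $n$ contribute coefficients that are $O(e^{(\|A\|-an)t})$ in $C^1(U)$. After integration against a test function we therefore obtain an identity of asymptotic series as $t\to\infty$, valid to every exponential order:
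\[
\sum_{k\in\mathbb N^d}e^{-(k\cdot\alpha)t}\,r_kz^k\ \sim\ \sum_le^{-(\kappa+l\cdot\alpha)t}\,\tilde\LL_ls .
\]
By (H3) and $\kappa\notin\Gamma$, all the exponents in this formula are distinct. A finite sum of distinct exponentials $e^{-\beta t}$ is $O(e^{-Lt})$ only if the terms with $\re\beta<L$ vanish. Hence $\tilde\LL_ls=0$ for every $l$.

On $U\cap O$ we may divide by $z^l$ and substitute $s=\kappa^{-1}\sum\alpha_jz_j\partial_js$. Lemma \ref{l.ind} then gives $w_{l,j}=v_l\alpha_j/\kappa$ for all $l$ and $j$. So $w=c(y)Ay$ near $0$, where $c=v/\kappa$ is analytic. The definition of $v$ becomes $\kappa c=\tilde\lambda-Ay\cdot\nabla c-c\tr A$, that is,
\[
Ay\cdot\nabla c+\lambda c=\tilde\lambda .
\]
Since $k\cdot\alpha+\lambda\ne0$ for all $k\in\mathbb N^d$, the only analytic solution is $c=\tilde\lambda/\lambda$. So $\tilde b/\tilde\lambda=b/\lambda$ near $x_*$, and by analyticity on $\RR^d$.

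Now \eqref{e.FP} gives $\tilde f*\mu_\lambda=f*\mu_\lambda$. The characteristic functions of $\tilde f$ and $f$ thus agree near zero. If $f$ has an exponential moment, they have the same moments and these determine $f$.
\end{proof}

\begin{remark}
The competing drift is not assumed to be dissipative or to vanish at $x_*$. Theorem \ref{t.nl} concerns identification only: it passes through analytic continuation, and we claim no rate of estimation for nonlinear drifts. It requires a smooth jump density, whereas Corollary \ref{c.lin} also covers double exponential densities.
\end{remark}

\section{Ergodic estimators and their asymptotic behavior}
Consider \eqref{e.ou} with $Z$ compound Poisson. Assume that the jump density $f$ is bounded and has all moments, and that $\kk=0$. Nothing else about $f$ is known. We first estimate $\Theta=A/\lambda$. The data $X_{t_1},\dots,X_{t_n}$ are either observations of the stationary process at $t_j=jh$, or independent draws from $\mu$.

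Applying the argument for \eqref{e.DM} to $e^{iu\cdot x}$, we find
\begin{equation}\label{e.fhat}
1+\frac{u\cdot\Theta\nabla\hat\mu(u)}{\hat\mu(u)}=\hat f(u).
\end{equation}
So each candidate $C$ for $\Theta$ implies a jump density. We choose $C$ to keep this density bounded. Fix an even function $\chi\in C^\infty$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Let $\hat\mu_n(u)=n^{-1}\sum_je^{iu\cdot X_{t_j}}$, and let $R_n$ be the largest integer $R\in[1,n]$ such that
\[
|\hat\mu_n(u)|\ge R^{d+1}n^{-1/3}\quad\text{for all }|u|\le2R .
\]
We shall see that $R_n$ exists for large $n$; before that the estimator is arbitrary. Put
\begin{equation}\label{e.fn}
f_{n,C}(x)=\frac1{(2\pi)^d}\int\chi(u/R_n)\Big(1+\frac{u\cdot C\nabla\hat\mu_n(u)}{\hat\mu_n(u)}\Big)e^{-iu\cdot x}\,du ,
\end{equation}
and let $\hat\Theta_n$ minimize
\[
J_n(C)=\|f_{n,C}\|_\infty+\tr(C^TC)
\]
over all real $d\times d$ matrices. As $J_n$ is strictly convex and coercive, $\hat\Theta_n$ exists and is globally unique.

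Let $f^R_C$ be defined by \eqref{e.fn} with $\hat\mu$ and $R$ in place of $\hat\mu_n$ and $R_n$.

\begin{lemma}\label{l.stab}
If $0<\delta<(\tr A-a_++a_-)/a_+$, then for all large $R$ and all $C$,
\[
\|C-\Theta\|\le R^{-\delta}\,\|f^R_C-f^R_\Theta\|_\infty .
\]
\end{lemma}
\begin{proof}
By \eqref{e.growth}, the integral $D_C\Lambda(\psi)$ is a continuous functional of $\psi$ in the Schwartz space. Suppose it vanishes whenever $\psi$ has a compactly supported Fourier transform. Then it vanishes identically, so $C\in\hh=\RR A$. Since $D_A\Lambda(\psi)=-\lambda\psi(0)$, we get $C=0$. Hence there are finitely many Schwartz functions $\psi_k$, with Fourier transforms supported in a ball of radius $r_0$, such that $2\|C\|\le\sum_k|D_C\Lambda(\psi_k)|$ for all $C$. By \eqref{e.Mt}, for large $t$,
\begin{equation}\label{e.coer}
\|C\|\le\sum_k|D_CM_t(\psi_k)|\quad\text{for all }C .
\end{equation}
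Let $E=C-\Theta$ and $r_0\|e^{tA}\|\le R$. The Fourier transform of $\psi_k\circ e^{tA}$ is supported in $|u|\le R$. Since $\nabla\hat\mu/\hat\mu=\int ixe^{iu\cdot x}M(dx)$, Fourier inversion gives
\[
D_{E_t}M_t(\psi_k)=D_EM(\psi_k\circ e^{tA})=\int(f^R_C-f^R_\Theta)(x)\,\psi_k(e^{tA}x)\,dx .
\]
Apply \eqref{e.coer} to $E_t$. We get
\[
\|E\|\le\omega(t)\|E_t\|\le c\,\omega(t)e^{-t\tr A}\,\|f^R_C-f^R_\Theta\|_\infty .
\]
We may take $t=(1/a_+-o(1))\log R$, which proves the lemma.
\end{proof}

\begin{theorem}\label{t.est}
Almost surely $\|\hat\Theta_n-A/\lambda\|=O(n^{-\varrho})$ for every
\[
\varrho<\frac{\tr A-a_++a_-}{3a_+\,(d+1+2\lambda/a_-)} .
\]
\end{theorem}
\begin{proof}
By \eqref{e.M},
\[
-\log|\hat\mu(u)|\le\lambda\int_0^\infty\min\big(2,\,\EE|Y_1|\,|e^{-tA^T}u|\big)\,dt .
\]
So $|\hat\mu(u)|\ge c(1+|u|)^{-\beta}$ for each $\beta>2\lambda/a_-$. By Lemma \ref{l.ecf}, almost surely
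\[
\varepsilon_n:=\sup_{|u|\le2n}\big(|\hat\mu_n-\hat\mu|+|\nabla\hat\mu_n-\nabla\hat\mu|\big)=o(n^{-1/3}).
\]
Hence, for large $n$, $R_n$ exists and $R_n\ge c'n^{1/(3(d+1+\beta))}$.

The function $\nabla\hat\mu/\hat\mu$ is bounded by $\int|x|\,dM$. Therefore $|\nabla\hat\mu_n/\hat\mu_n-\nabla\hat\mu/\hat\mu|\le c\,\varepsilon_n/|\hat\mu_n|$ for $|u|\le2R_n$. The definition of $R_n$ yields
\[
\|f_{n,C}-f^{R_n}_C\|_\infty\le c\,n^{1/3}\varepsilon_n\|C\|=o(1)\|C\| .
\]
By \eqref{e.fhat}, $f^R_\Theta$ is the convolution of $f$ with a kernel of fixed $L^1$ norm, so it is bounded uniformly in $R$. Thus $J_n(\hat\Theta_n)\le J_n(\Theta)=O(1)$. It follows that $\hat\Theta_n$ and $\|f^{R_n}_{\hat\Theta_n}\|_\infty$ stay bounded. Lemma \ref{l.stab} gives $\|\hat\Theta_n-\Theta\|=O(R_n^{-\delta})$.
\end{proof}

We do not claim that this exponent is optimal. When the data come from one trajectory, the time scale can be recovered as well, and the rate improves. We have $X_{t_{j}}=FX_{t_{j-1}}+\eta_j$, where $F=e^{-hA}$ and the $\eta_j$ are independent and identically distributed. Let $\hat F_n$ be the least squares estimator of $F$, with an intercept, and put
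\[
\hat\lambda_n=-\frac{\log\det\hat F_n}{h\tr\hat\Theta_n}.
\]
Let $\hat A_n$ be the real solution $B$ of $e^{-hB}=\hat F_n$ nearest to $\hat\lambda_n\hat\Theta_n$.

\begin{theorem}
For every $h>0$, $\hat\lambda_n\to\lambda$ and $\hat\lambda_n\hat\Theta_n\to A$ almost surely. Suppose moreover that no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/h$. Then almost surely $\hat A_n$ is well defined for large $n$ and tends to $A$, and
\[
\sqrt n\,\mathrm{vec}(\hat A_n-A)\xrightarrow{d}\mathcal N\Big(0,\ \mathcal D^{-1}\big[\Sigma^{-1}\otimes(\Sigma-F\Sigma F^T)\big]\mathcal D^{-T}\Big).
\]
Here $\Sigma$ is the covariance matrix of $\mu$, and $\mathcal D$ is the Jacobian of $\mathrm{vec}\,B\mapsto\mathrm{vec}\,e^{-hB}$ at $A$.
\end{theorem}
\begin{proof}
By the ergodic theorem $\hat F_n\to F$ almost surely, and $\det F=e^{-h\tr A}$. With Theorem \ref{t.est} this proves the first assertion. The condition on the eigenvalues says that $\mathcal D$ is invertible. So $B\mapsto e^{-hB}$ is a diffeomorphism on a neighborhood of $A$, with an inverse $L$. Both $L(\hat F_n)$ and $\hat\lambda_n\hat\Theta_n$ tend to $A$, and all other solutions lie outside that neighborhood. Hence $\hat A_n=L(\hat F_n)$ for large $n$. Finally $\sqrt n\,\mathrm{vec}(\hat F_n-F)$ is asymptotically normal with covariance $\Sigma^{-1}\otimes\mathrm{Cov}(\eta_1)$ by \cite[Proposition 3.1]{Lu}, and the delta method applies.
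\end{proof}

\section{Examples}
The factors $c_j$ in \eqref{e.B} are always free for compound Poisson noise, since the blocks then evolve independently. We now show that the other exceptions also occur. Except in Example \ref{x.stable}, the noise is compound Poisson.

\begin{example}[Condition \eqref{e.S} is sharp]
Let $\gamma>0$, $A=\mathrm{diag}(1,1+\gamma)$, $\tau=2+\gamma$ and $Nx=(x_2,0)$. Define $\rho(x)>0$ by $x_1^2/\rho^2+x_2^2/\rho^{2+2\gamma}=1$. Then $\rho(e^{tA}x)=e^t\rho(x)$, and $\partial_1\rho$ is bounded. Let $M$ have density $g=\rho^{-\tau}(1+\rho^\gamma)^{-1}e^{-|x|^\tau}$. We compute
\[
-\frac{\dv(gAx)}g=\frac{\gamma\rho^\gamma}{1+\rho^\gamma}+\tau|x|^{\tau-2}Ax\cdot x,\qquad
\frac{|\dv(gNx)|}g\le c\Big(\frac{|x_2|}\rho+|x|^\tau\Big).
\]
Now $|x_2|/\rho\le\rho^\gamma$ if $\rho\le1$, and $|x_2|/\rho\le|x|^\tau$ if $\rho\ge1$. So for small $|s|$ and $B=A+sN$, the function $-\dv(gBx)$ is the density of a finite positive measure $\nu_s$ with all moments. Integration along trajectories gives $\int_0^\infty(e^{-tB})_*\nu_s\,dt=M$. All these models have the same invariant law, although the effect of $x_2$ on $x_1$ is positive in some and negative in others. Here $\omega(t)=e^{\gamma t}$ and $\nu_0\{\rho\le e^{-t}\}\asymp e^{-\gamma t}$. So boundedness of the product in \eqref{e.S} is not enough.
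\end{example}

\begin{example}[Every rotational symmetry occurs]
Let $\Lambda$ be any flow-out with one block, and write $A=A_0+K_0$ as in Proposition \ref{p.sym}. The matrix $A_0$ is stable. Starting from a $\kk$-invariant Euclidean norm $|\cdot|_0$, put $|x|^2=\int_0^\infty|e^{-tA_0}x|_0^2\,dt$. For $B=cA+K$ with $c>0$ and $K\in\kk$ we have $\langle Bx,x\rangle=c\langle Ax,x\rangle>0$ when $x\neq0$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The finite measure
\[
\nu(dx)=-\vartheta'(|x|)\,|x|^{-1}\langle Ax,x\rangle\,\Lambda(dx)
\]
has flow-out $\Lambda$. Since $e^{tB}$ preserves $\Lambda$, we have $\int_0^\infty(e^{-tB})_*(c\nu)\,dt=\vartheta(|x|)\Lambda$. So all the matrices $cA+K$ are drifts for one invariant law.

If $\kk\ne0$, it is the Lie algebra of a compact group. A maximal torus whose Lie algebra contains $K_0$ provides $K\ne0$ that commutes with $A$ and has $e^{hK}=I$. The drifts $A$ and $A+K$ then give the same $F$ and the same $\mu$, hence the same sampled process.
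\end{example}

\begin{example}[Finite intensity is needed]\label{x.stable}
Let $\mu$ be the symmetric stable law with $M(dx)=|x|^{-d-\alpha}dx$, where $\alpha\in(0,2)$ may be arbitrarily small. Then
\[
D_BM=\big((d+\alpha)|x|^{-2}Bx\cdot x-\tr B\big)M
\]
is a symmetric L\'evy measure for every $B$ near the identity. So the drifts of the models of $\mu$ contain an open set of matrices.
\end{example}

\begin{example}[Exceptional intensities exist in Theorem \ref{t.nl}]
Let $d\ge2$ and $Q=\mathrm{diag}(q_1,\dots,q_d)>0$. Let $p_s$ be the density of $\mathcal N(0,I+sQ)$, and let $f$ be that of $\mathcal N(0,Q)$. Put
\[
b(x)=\frac1{2p_0(x)}\int_0^1Q(I+sQ)^{-1}x\;p_s(x)\,ds .
\]
This field satisfies (H1). The eigenvalues of $Db(0)$ are smooth functions of $(q_j)$ of the form $q_j/2+O(\|Q\|^2)$. So they are real, and rationally independent for suitable $Q$. The heat equation gives $\dv(bp_0)=p_0-p_1$, so $p_0$ is the invariant density for $\lambda=1$. It remains invariant when $b(x)$ is replaced by $b(x)+Kx$ with $K$ skew-symmetric. Hence $1\in\mathcal E$.
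\end{example}

\section{Appendix: the empirical characteristic function}
\begin{lemma}\label{l.ecf}
In the setting of Section 5, $\varepsilon_n=o(n^{-1/3})$ almost surely.
\end{lemma}
\begin{proof}
We use the coupling method of \cite{Wu}. Write $X_{t_j}=\sum_{k\ge0}F^k\eta_{j-k}$, with $F=0$ for independent data. Let $g_u(x)$ be $e^{iu\cdot x}$ or $x_le^{iu\cdot x}$, and let $q\ge2$. Replacing $\eta_{j-k}$ by an independent copy changes $g_u(X_{t_j})$ by at most
\[
c_q\min\big(1,(1+|u|)e^{-akh}\big)
\]
in $L^q$. Let $\mathcal F_j=\sigma(\eta_i,i\le j)$. For fixed $k$, the variables $\EE[g_u(X_{t_j})|\mathcal F_{j-k}]-\EE[g_u(X_{t_j})|\mathcal F_{j-k-1}]$ are martingale differences in $j$ and obey the same bound. Apply Burkholder's inequality and sum over $k$:
\[
\Big\|\frac1n\sum_{j=1}^ng_u(X_{t_j})-\int g_u\,d\mu\Big\|_{L^q}\le c_q'\,n^{-1/2}\log(2+|u|).
\]
Take a grid of mesh $1/n$ in $\{|u|\le2n\}$; it has $O(n^{2d})$ points. For large $q$, Markov's inequality and the Borel-Cantelli lemma show that the error on the grid is almost surely $O(n^{-2/5})$. As a function of $u$, the error has a Lipschitz constant at most $n^{-1}\sum_j(1+|X_{t_j}|^2)+\int(1+|x|^2)\,d\mu$. This is almost surely bounded, which completes the proof.
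\end{proof}

\end{document}
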